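# A short proof of the stable limit theorem for the Nadaraya–Watson drift estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Long and Qian found the limit law of the Nadaraya–Watson drift estimator for a stochastic differential equation driven by α-stable noise. In their setting the solution is stationary, geometrically mixing and observed at high frequency, the coefficients are Lipschitz, and the dispersion is bounded above and below. We give a short proof for 1 < α < 2 and for the symmetric case α = 1, under their rate conditions or weaker ones. The proof needs no time change, no moment inequality for stable integrals and no exponential inequality for mixing sequences. It also gives their consistency theorem (α > 1) and their inconsistency theorem (α ≤ 1). For skewed noise with α = 1, we show that the published limit does not hold: under the same conditions the estimator diverges.

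## 1. Introduction

Let $X$ be a stationary solution of

$$dX_t=b(X_{t-})\,dt+\sigma(X_{t-})\,dZ_t, \tag{1.1}$$

where $Z$ is a standard α-stable Lévy motion, $0<\alpha<2$, with skewness $\beta\in[-1,1]$, and $X_0$ is independent of $Z$. Both $b$ and $\sigma$ are unknown, and the data are the values of $X$ at the times $t_i=i\Delta$, $0\le i\le n$. For a kernel $K$ and a bandwidth $h$, the Nadaraya–Watson (N-W) estimator of $b$ at a fixed point $x$ is

$$\hat b_n(x)=\frac{\sum_{i=0}^{n-1}K_i\,(X_{t_{i+1}}-X_{t_i})}{\Delta\sum_{i=0}^{n-1}K_i},\qquad K_i=K\Big(\frac{X_{t_i}-x}{h}\Big),$$

with the value $0$ when the denominator vanishes.

For Brownian noise such estimators are well understood; see Bandi and Phillips [2]. For stable noise, Hu and Long [6] treated a linear drift by least squares. Long and Qian [9] then showed, for geometrically mixing solutions and suitable $h$ and $\Delta$, that $\hat b_n(x)$ has a stable limit law at the rate $(n\Delta h)^{1-1/\alpha}$ when $1<\alpha<2$.

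Their proof has three main tools:

- a Bernstein-type inequality for mixing sequences [3];
- the representation of a stable integral as a time-changed stable motion [8, 12], from which they derive a Lenglart-type inequality and then a limit theorem;
- a maximal moment inequality for stable integrals.

Song and Lin [14] use the same tools for the local linear estimator with a compactly supported kernel.

The aim of this paper is to prove the main result of [9], Theorem 2.5 there, without these tools. Chebyshev's inequality controls all the kernel averages. We normalize the noise term by its exact mean α-energy and read its characteristic function off a bounded martingale. One split into small and large jumps controls the discretization error. Besides textbook stochastic calculus [1, 13], the proofs quote only the covariance inequality (2.3).

We also settle two points in [9]. First, dominated convergence is applied there to kernel integrals of the invariant density without a majorant, although neither the density nor the support of $K$ is assumed bounded. Lemma 3.4 supplies the majorant. Second, the limit for $\alpha=1$ is printed with no restriction on $\beta$. We prove it for $\beta=0$ and show that it is false for $\beta\ne0$.

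Section 2 contains the statements and Section 3 the proofs. We write $\to_P$ for convergence in probability and $\Rightarrow$ for convergence in law.

## 2. Asymptotic properties of the estimator

The noise is normalized by $E e^{iuZ_t}=e^{-t\Psi(u)}$, where

$$\Psi(u)=\begin{cases}|u|^\alpha\big(1-i\beta\,\mathrm{sgn}(u)\tan\frac{\pi\alpha}{2}\big),&\alpha\neq1,\\[2pt] |u|+i\frac{2\beta}{\pi}\,u\log|u|,&\alpha=1.\end{cases}$$

The law of $Z_1$ is denoted by $S_\alpha(1,\beta,0)$. Its Lévy measure is

$$\nu(dz)=(c_+1_{z>0}+c_-1_{z<0})\,|z|^{-1-\alpha}dz,\qquad c_\pm\ge0,\quad c_++c_->0.$$

Let $J$ be the jump measure of $Z$ and $\tilde J$ its compensated version. For every $\delta>0$ the Lévy–Itô decomposition [13] reads

$$Z_t=\gamma_\delta t+\int_0^t\!\!\int_{|z|\le\delta}z\,\tilde J(ds,dz)+\int_0^t\!\!\int_{|z|>\delta}z\,J(ds,dz), \tag{2.1}$$

where

$$\gamma_\delta=\frac{c_+-c_-}{1-\alpha}\,\delta^{1-\alpha}\quad(\alpha\ne1),\qquad \gamma_\delta=\gamma_1+(c_+-c_-)\log\delta\quad(\alpha=1). \tag{2.2}$$

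We use the augmented filtration $(\mathcal F_t)$ generated by $X_0$ and $Z$.

The strong mixing coefficient $\alpha_X(t)$ is the supremum of $|P(A\cap B)-P(A)P(B)|$ over $s\ge0$, events $A$ determined by $(X_u)_{u\le s}$, and events $B$ determined by $(X_u)_{u\ge s+t}$. Bounded variables $U$ and $U'$ determined by these two parts of the path satisfy [3, Corollary 1.1]

$$|\mathrm{Cov}(U,U')|\le4\|U\|_\infty\|U'\|_\infty\,\alpha_X(t). \tag{2.3}$$

Our standing assumptions are as follows.

**(A.1)** $b$ and $\sigma$ are Lipschitz with constant $L$.

**(A.2)** $0<\sigma_0\le\sigma\le\sigma_1<\infty$.

**(A.3)** $X$ is stationary, and $\alpha_X(t)\le c_0\rho^t$ for some $c_0>0$ and $\rho\in(0,1)$.

**(A.4)** $X_0$ has a continuous density $f$.

**(A.5)** $K$ is a symmetric probability density with $(1\vee|u|)K(u)\le M$ and $\int u^2K(u)\,du<\infty$.

**(A.6)** $h\to0$, $\Delta\to0$ and $n\Delta h/\log(1/h)\to\infty$.

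When $\alpha=1$ we also use the sampling condition of [9]:

$$nh\,\Delta^{q/(1-q)}\to0\quad\text{for some }q\in(\tfrac12,1). \tag{2.4}$$

**Theorem 2.1.** *Suppose that (A.1)–(A.6) hold, $f(x)>0$ and $1<\alpha<2$. Then $\hat b_n(x)\to_P b(x)$.*

**Theorem 2.2.** *Suppose that (A.1)–(A.6) hold and $f(x)>0$. If $\alpha<1$, then $|\hat b_n(x)|\to_P\infty$. If $\alpha=1$ and (2.4) holds, then $\hat b_n(x)$ is inconsistent.*

The expansion of the bias requires two more assumptions.

**(A.7)** $b$ is twice differentiable at $x$.

**(A.8)** $f$ is differentiable at $x$.

Put $r_n=(n\Delta h)^{1-1/\alpha}$ and

$$\Lambda(x)=\frac{f(x)^{1-1/\alpha}}{\sigma(x)\big(\int K^\alpha\big)^{1/\alpha}},\qquad \Gamma_b(x)=\Big[b'(x)\frac{f'(x)}{f(x)}+\frac12b''(x)\Big]\int u^2K(u)\,du .$$

**Theorem 2.3 (main theorem).** *Suppose that (A.1)–(A.6) hold and $f(x)>0$.*

*(a) Let $1<\alpha<2$, and suppose that (A.7) and (A.8) hold and $r_n\Delta^{1/\alpha}\to0$.*

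- *(i) If $r_nh^2\to0$, then $r_n\Lambda(x)\big(\hat b_n(x)-b(x)\big)\Rightarrow S_\alpha(1,\beta,0)$.*
- *(ii) If $r_nh^2=O(1)$, then $r_n\Lambda(x)\big(\hat b_n(x)-b(x)-h^2\Gamma_b(x)\big)\Rightarrow S_\alpha(1,\beta,0)$.*

*(b) Let $\alpha=1$, and suppose that (2.4) holds. If $\beta=0$, then*

$$\big(\hat b_n(x)-b(x)\big)/\sigma(x)\Rightarrow S_1(1,0,0).$$

*If $\beta\neq0$, then $\mathrm{sgn}(\beta)\,\hat b_n(x)\to_P+\infty$.*

**Remark 2.4.** (1) These statements correspond to Theorems 2.3–2.5 of [9], whose hypotheses imply ours. There it is assumed that $n\Delta\to\infty$ and $n\Delta h/(\log n\Delta)^2\to\infty$. This gives $1/h\le n\Delta$ for large $n$, and hence (A.6). Conditions (A.7) and (A.8) replace global smoothness conditions, and for $\alpha<1$ we need no extra sampling condition.

(2) Theorem 2.5(b) of [9] states the limit $S_1(1,\beta,0)$ without restricting $\beta$. Its proof relies on strict stability, which at $\alpha=1$ holds only for $\beta=0$. Part (b) shows that the restriction is necessary.

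**Example 2.5.** The skewed case of (b) does occur. Take $\alpha=1$, $\beta\ne0$, $b(y)=-y$ and $\sigma=1$. The stationary solution has a 1-stable marginal law, and so a smooth density. It is geometrically mixing [10]. The Gaussian kernel with $\Delta=n^{-1/2}$, $h=n^{-1/4}$ and $q=3/4$ meets the remaining conditions, both here and in [9].

## 3. Proofs

Throughout, (A.1)–(A.6) hold and $f(x)>0$. We take $n$ so large that $\Delta\le1\wedge(2L)^{-1}$ and $h\le\rho$. The positive constants $c$ and $C$ do not depend on $n$. Write $T=n\Delta$ and $N=Th$, so that $N\to\infty$.

As in [9], we start from the decomposition

$$D_n\big(\hat b_n(x)-b(x)\big)=B_n+R_n+V_n, \tag{3.1}$$

where, with sums over $0\le i<n$,

$$D_n=\Delta\sum K_i,\qquad B_n=\Delta\sum K_i\big(b(X_{t_i})-b(x)\big),$$

$$R_n=\sum K_i\int_{t_i}^{t_{i+1}}\big(b(X_s)-b(X_{t_i})\big)ds,\qquad V_n=\sum K_i\int_{t_i}^{t_{i+1}}\sigma(X_{s-})\,dZ_s .$$

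For fixed $p>0$ and large $n$ we have

$$EK_0^p\ge ch,\qquad EK_0\le Ch,\qquad K_0|b(X_0)-b(x)|\le LMh. \tag{3.2}$$

The first bound is Fatou's lemma applied to $EK_0^p=h\int K^p(u)f(x+hu)\,du$. The second holds because $f$ is bounded on $[x-1,x+1]$, while $K_0\le Mh$ when $|X_0-x|>1$. The third follows from $|u|K(u)\le M$. The last two also give $E[K_0|b(X_0)|]\le Ch$.

### 3.1. Preliminary lemmas

The first lemma uses the standard separation of short and long lags, as in [3].

**Lemma 3.1.** *Let $U_i=F_n\big((X_{t_i+s})_{0\le s\le\Delta}\big)$, where the measurable functionals $F_n$ are uniformly bounded, and let $\bar U=n^{-1}\sum U_i$. Then $\mathrm{Var}\,\bar U\le C/T$. If also $U_0\ge0$ and $EU_0\ge ch$, then $\bar U/EU_0\to_P1$.*

*Proof.* Let $\tau\ge1$. Bound $|\mathrm{Cov}(U_0,U_k)|$ by $EU_0^2$ when $k\Delta\le\tau$, and by $C\rho^{k\Delta}$ otherwise, using (2.3). Summation gives

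$$\mathrm{Var}\,\bar U\le\frac CT\big(\tau EU_0^2+\rho^\tau\big).$$

For the first claim take $\tau=1$. For the second, choose $\tau$ with $\rho^\tau=h$ and use $EU_0^2\le CEU_0$. Then $\mathrm{Var}(\bar U/EU_0)\le C\log(1/h)/N\to0$. ∎

For strictly stable noise, the next statement is a form of Lemma 4.3 of [9]. We prove it by the classical exponential martingale method; see [7, Chapter VIII]. This martingale also underlies the time change of [12], but we use only the constancy of its mean. Set $\beta_*=2\beta/\pi$ if $\alpha=1$ and $\beta_*=0$ otherwise, and let $0\log0=0$.

**Lemma 3.2.** *For each $n$ let $H=H_n\ge0$ be bounded and predictable, and suppose that $\int_0^TH_s^\alpha\,ds\to_P1$. Put*

$$Y_t=\int_0^tH_s\,dZ_s+\beta_*\int_0^tH_s\log H_s\,ds .$$

*Then $Y_T\Rightarrow S_\alpha(1,\beta,0)$.*

*Proof.* Fix $u\in\mathbb R$ and let $A_t=\int_0^tH_s^\alpha\,ds$. Since $\Psi(uH)=H^\alpha\Psi(u)+iu\beta_*H\log H$,

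$$\mathcal E_t:=e^{iuY_t+\Psi(u)A_t}=\exp\Big(iu\int_0^tH_s\,dZ_s+\int_0^t\Psi(uH_s)\,ds\Big).$$

Itô's formula gives $d\mathcal E_t=\mathcal E_{t-}\int(e^{iuH_tz}-1)\,\tilde J(dt,dz)$, so $\mathcal E$ is a local martingale. Up to $\tau=T\wedge\inf\{t:A_t\ge2\}$ it is bounded by $e^{2|u|^\alpha}$. Hence $E\mathcal E_\tau=1$, and bounded convergence yields

$$\big|e^{\Psi(u)}Ee^{iuY_\tau}-1\big|\le E\big|e^{\Psi(u)}-e^{\Psi(u)A_\tau}\big|\to0 .$$

Finally, $P(\tau<T)\le P(A_T\ge2)\to0$. ∎

To treat the discretization error, fix $p$ and $\delta$ by

$$(p,\delta)=(\alpha\wedge1,\ \Delta^{1/\alpha})\ \text{ if }\alpha\ne1;\qquad p\in(\tfrac23,1),\ \ \delta=\Delta^{1/2}\ \text{ if }\alpha=1. \tag{3.3}$$

In every case $\Delta\le\delta^\alpha$, and (2.2) gives $\Delta|\gamma_\delta|\le C\delta$.

**Lemma 3.3.** *Let $W=\Delta^{-1}\int_0^\Delta|X_s-X_0|\,ds$. There is a constant $C$ such that, for all bounded $\mathcal F_0$-measurable $\theta\ge0$,*

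$$E[1\wedge\theta W]\le2\Delta E\big[\theta|b(X_0)|\big]+C\delta^pE\theta^p .$$

*Proof.* Let $I_s$ be the integral of $\sigma(X_{\cdot-})$ over $(0,s]$ against the first two terms of (2.1). For $s\le\Delta$, the Itô isometry gives

$$E\big[|I_s|\,\big|\,\mathcal F_0\big]\le\sigma_1\Delta|\gamma_\delta|+C(\Delta\delta^{2-\alpha})^{1/2}\le C\delta .$$

By (1.1),

$$|X_s-X_0|\le\Delta|b(X_0)|+L\Delta W+|I_s|+\sigma_1\int_0^\Delta\!\!\int_{|z|>\delta}|z|\,J(dt,dz).$$

Average over $s\in[0,\Delta]$ and absorb $L\Delta W\le W/2$ on the left. Since $t\mapsto1\wedge t$ is concave and subadditive on $[0,\infty)$,

$$E[1\wedge\theta W\mid\mathcal F_0]\le2\Delta\theta|b(X_0)|+1\wedge(C\theta\delta)+\Delta\int_{|z|>\delta}\big(1\wedge2\sigma_1\theta|z|\big)\nu(dz).$$

As $1\wedge t\le t^p$, the middle term is at most $C(\theta\delta)^p$. If $\alpha\ge1$, then $p<\alpha$, and the same inequality bounds the last term by $C\Delta\theta^p\delta^{p-\alpha}\le C(\theta\delta)^p$. If $\alpha<1$, extend the integral to all $z$ and rescale. This gives the bound $C\Delta\theta^\alpha=C(\theta\delta)^p$. ∎

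The next lemma serves only to dominate kernel integrals, and can be skipped if $f$ is bounded or $K$ has compact support. Its proof combines a nonlinear maximum principle in the style of Constantin and Vicol [4] with a commutator bound in the style of DiPerna and Lions [5]. Heat kernel estimates such as those of [11] are not needed.

**Lemma 3.4.** *If $1\le\alpha<2$, then $f(y)\le C\omega(y)$ for all $y$, where $\omega(y)=\sqrt{1+y^2}$.*

*Proof.* For any cutoff $\eta>0$, the generator of $Z$ is

$$\mathcal L\varphi(z)=\gamma_\eta\varphi'(z)+\int\big(\varphi(z+w)-\varphi(z)-w\varphi'(z)1_{|w|\le\eta}\big)\nu(dw).$$

By (2.2) and the scaling of $\nu$, the generator of $X$ is $\sigma^\alpha(\mathcal L\varphi+v\varphi')$, where

$$v=b\sigma^{-\alpha}-1_{\alpha=1}(c_+-c_-)\log\sigma .$$

Assumptions (A.1) and (A.2) give $|v(y)|\le C\omega(y)$ and $|v(z)-v(y)|\le C\omega(y)|z-y|$. Put $g=\sigma^\alpha f$. Itô's formula and stationarity show that

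$$\int(\mathcal L\varphi+v\varphi')\,g=0\quad\text{whenever }\varphi\in C_b^2\text{ and }\omega\varphi'\text{ is bounded}.$$

Let $P_\varepsilon(z)=\varepsilon/(\pi(\varepsilon^2+z^2))$ and $G=P_\varepsilon*g$. The constants below do not depend on $\varepsilon$. Take $\varphi=P_\varepsilon(\cdot-y)$, write $v=v(y)+(v-v(y))$, and use $|zP_\varepsilon'(z)|\le2P_\varepsilon(z)$. We obtain

$$0\le\int\big(G(y-w)-G(y)+wG'(y)1_{|w|\le\eta}\big)\nu(dw)+\big(|\gamma_\eta|+|v(y)|\big)|G'(y)|+C\omega(y)G(y). \tag{3.4}$$

Since $G$ is smooth, positive and bounded, $G/\omega$ attains its maximum $m$ at some point $y$. There $m\le G(y)$ and $G'(y)=m\omega'(y)$. Because $G\le m\omega$, $|\omega'|\le1$ and $|\omega''|\le1$,

$$|G'(y)|\le G(y),\qquad G(y-w)-G(y)+wG'(y)\le G(y)w^2 .$$

Let $\eta\le1$. The range $|w|\le\eta$ then contributes at most $CG(y)$ to the integral in (3.4). Since $\int G\le\sigma_1^\alpha$, the range $|w|>\eta$ contributes at most $C\eta^{-1-\alpha}-c_1\eta^{-\alpha}G(y)$, where $c_1=(c_++c_-)/\alpha$. Therefore

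$$c_1G(y)\le C/\eta+\eta^\alpha\big(|\gamma_\eta|+C\omega(y)\big)G(y).$$

Choose $\eta=\kappa/\omega(y)\le\kappa$. Then $\eta^\alpha\omega(y)\le\kappa$, and $\eta^\alpha|\gamma_\eta|\to0$ as $\eta\to0$. So for a small $\kappa$, independent of $\varepsilon$ and $y$, the last term is at most $c_1G(y)/2$. This gives $m\le C$, that is, $P_\varepsilon*g\le C\omega$ everywhere. Let $\varepsilon\to0$ and use the continuity of $g$ and (A.2). ∎

We now apply the lemmas to (3.1). Define $a_n>0$, $H$ and $\ell_n$ by

$$U_i=\frac{K_i^\alpha}{\Delta}\int_{t_i}^{t_{i+1}}\sigma^\alpha(X_s)\,ds,\qquad a_n^\alpha=T\,EU_0,$$

$$H_s=\frac{K_i\,\sigma(X_{s-})}{a_n}\ \text{ on }(t_i,t_{i+1}],\qquad \ell_n=-\int_0^TH_s\log H_s\,ds .$$

By (3.2),

$$a_n^\alpha\ge\sigma_0^\alpha\,T\,EK_0^\alpha\ge cN. \tag{3.5}$$

**Lemma 3.5.** *(i) For every $\alpha\in(0,2)$,*

$$V_n/a_n-\beta_*\ell_n\Rightarrow S_\alpha(1,\beta,0). \tag{3.6}$$

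*With $p$ and $\delta$ as in (3.3), and uniformly in $\lambda>0$,*

$$E\big[1\wedge|R_n|/\lambda\big]\le CN\Delta/\lambda+Cn(\Delta\delta/\lambda)^pEK_0^p. \tag{3.7}$$

*(ii) If $\alpha\ge1$, then $EK_0^p\le Ch$ and*

$$\frac{D_n}{N}\to_Pf(x),\qquad \frac{a_n^\alpha}{N}\to\sigma^\alpha(x)f(x)\int K^\alpha,\qquad \frac{B_n}{N}\to_P0. \tag{3.8}$$

*If in addition (A.7) and (A.8) hold, then*

$$B_n=Nh^2\big(f(x)\Gamma_b(x)+o(1)\big)+O_P\big(\sqrt{Nh}\big). \tag{3.9}$$

*Proof.* (i) Lemma 3.1 gives $\int_0^TH_s^\alpha\,ds=\bar U/EU_0\to_P1$, so (3.6) follows from Lemma 3.2. By (A.1), subadditivity and stationarity, the left side of (3.7) is at most $nE[1\wedge\theta W]$ with $\theta=L\Delta K_0/\lambda$. Now apply Lemma 3.3.

(ii) The function $(1+|u|)K^s(u)$ is integrable for every $s>2/3$. For $s\ge1$ this is immediate from (A.5). For $2/3<s<1$ it follows from Young's inequality in the form

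$$|u|K^s(u)\le u^2K(u)+|u|^{-(2s-1)/(1-s)},\qquad |u|\ge1 .$$

Lemma 3.4 gives $f(x+hu)\le C(1+|u|)$. Hence

$$h^{-1}EK_0^s\to f(x)\int K^s\quad(s>\tfrac23),\qquad E\big[K_0|X_0-x|\big]\le Ch^2, \tag{3.10}$$

the limit holding by dominated convergence. In particular $EK_0^p\le Ch$, and Lemma 3.1 applied to $K_i$ gives $D_n/N\to_Pf(x)$.

Since $K$ is bounded and $\sigma^\alpha$ is bounded and Lipschitz,

$$|U_0-\sigma^\alpha(x)K_0^\alpha|\le CK_0|X_0-x|+C(1\wedge K_0W).$$

By (3.10) and Lemma 3.3 with $\theta=K_0$, the right side has mean at most $Ch(h+\Delta+\delta^p)=o(h)$. The limit of $a_n^\alpha/N=EU_0/h$ now follows from (3.10).

The variables $K_i(b(X_{t_i})-b(x))/h$ are bounded by (3.2), and their average is $B_n/N$. Lemma 3.1 therefore gives $\mathrm{Var}\,B_n\le CN^2/T=CNh$. Also $|EB_n|\le CNh$ by (3.10). This completes the proof of (3.8).

Under (A.7) and (A.8), write

$$\big(b(x+z)-b(x)\big)f(x+z)=b'(x)f(x)z+z^2Q(z).$$

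Taylor's formula shows that $Q(z)\to b'(x)f'(x)+\frac12b''(x)f(x)$ as $z\to0$. Together with (A.1) and Lemma 3.4, this shows that $Q$ is bounded. Since $\int uK(u)\,du=0$, dominated convergence gives

$$EB_n=Nh^2\int u^2K(u)Q(hu)\,du=Nh^2\big(f(x)\Gamma_b(x)+o(1)\big).$$

With the variance bound, this proves (3.9). ∎

### 3.2. Proof of Theorem 2.1

For $\alpha>1$ we have $p=1$ and $\Delta\le\delta=\Delta^{1/\alpha}$, so (3.7) becomes

$$E\big[1\wedge|R_n|/\lambda\big]\le CN\Delta^{1/\alpha}/\lambda. \tag{3.11}$$

Thus $R_n=o_P(N)$. By (3.6) and (3.8), $V_n=O_P(N^{1/\alpha})=o_P(N)$, $B_n=o_P(N)$ and $D_n/N\to_Pf(x)>0$. The theorem follows from (3.1). ∎

### 3.3. Proof of Theorem 2.2

The case $\alpha=1$ is contained in Theorem 2.3(b), which is proved below. Let $\alpha<1$. Then $N/a_n\to0$ by (3.5), and (3.2) shows that $B_n/a_n$ and $D_n/a_n$ tend to $0$ in probability. By (3.7) and (3.5),

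$$E\big[1\wedge|R_n|/a_n\big]\le CN\Delta/a_n+C\Delta^\alpha\to0 .$$

Hence (3.1) and (3.6) give $(D_n/a_n)\big(\hat b_n(x)-b(x)\big)\Rightarrow S_\alpha(1,\beta,0)$. The limit has no atom at $0$ and $D_n/a_n\to_P0$, so $|\hat b_n(x)|\to_P\infty$. ∎

### 3.4. Proof of Theorem 2.3

*Proof of (a).* Part (i) follows from part (ii), so assume that $r_nh^2=O(1)$, that is, $Nh^2=O(N^{1/\alpha})$. By (3.8) and (3.9),

$$B_n-h^2\Gamma_b(x)D_n=o_P(Nh^2)+O_P\big(\sqrt{Nh}\big)=o_P(N^{1/\alpha}).$$

Since $r_n\Delta^{1/\alpha}\to0$, inequality (3.11) with $\lambda=N^{1/\alpha}$ gives $R_n=o_P(N^{1/\alpha})$. Hence, by (3.1), (3.5) and (3.6),

$$\frac{D_n}{a_n}\big(\hat b_n(x)-b(x)-h^2\Gamma_b(x)\big)=\frac{V_n}{a_n}+o_P(1)\Rightarrow S_\alpha(1,\beta,0).$$

By (3.8), $D_n/a_n=r_n\Lambda(x)(1+o_P(1))$. Slutsky's theorem finishes the proof. ∎

*Proof of (b).* In (3.3), choose $p$ so close to $1$ that $\frac{p}{2(1-p)}\ge\frac q{1-q}$. Then (3.7), the bound $EK_0^p\le Ch$ and (2.4) give

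$$E\big[1\wedge|R_n|/N\big]\le C\Delta+C\big(nh\,\Delta^{\frac{p}{2(1-p)}}\big)^{1-p}\to0 .$$

So $B_n+R_n=o_P(N)$, and (3.1), (3.6) and (3.8) yield

$$\frac{D_n}{a_n}\big(\hat b_n(x)-b(x)\big)-\frac{2\beta}{\pi}\,\ell_n\Rightarrow S_1(1,\beta,0),\qquad \frac{D_n}{a_n}\to_P\frac1{\sigma(x)} .$$

For $\beta=0$ this is the assertion. For $\beta\ne0$, note that $H\le M\sigma_1/a_n$, $a_n\to\infty$ and $\int_0^TH_s\,ds\to_P1$. Therefore

$$\ell_n\ge\log\Big(\frac{a_n}{M\sigma_1}\Big)\int_0^TH_s\,ds\to_P\infty ,$$

and so $\mathrm{sgn}(\beta)\,\hat b_n(x)\to_P+\infty$. ∎
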